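# No Universal Closure for Stationary States of Strongly Coupled Noisy Oscillator Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Macroscopic models of coupled biological oscillators often express the higher Daido order parameters in terms of the first. Hannay, Forger and Booth proposed the relation $R_m=R_1^{m^2}$ and argued that it emerges on any connected network of noisy oscillators once the coupling is strong enough. We determine how much of this statement holds for the stationary state of their model, in which the coupling is divided by the degree. For any distribution on the circle and any accuracy, we construct a finite, connected, undirected, unweighted network whose phases approximate that distribution up to rotation and reflection. With attractive sinusoidal coupling, this happens with stationary probability tending to one exponentially in the coupling strength, for any fixed natural frequencies and positive noise strength. The only constraints on the order parameters that hold across all such networks are therefore those satisfied by every probability distribution. The networks are very large, and synchrony remains locally stable on them.

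---

Populations of coupled oscillators generate circadian, cardiac and neural rhythms [1,2]. Their collective state is described by the Daido order parameters

$$Z_m=\frac1N\sum_{j=1}^N e^{im\phi_j},\qquad R_m=|Z_m|.$$

A rule giving every $Z_m$ in terms of $Z_1$ can reduce a large population to two variables. The best known rule, due to Ott and Antonsen, gives $R_m=R_1^m$ for noiseless oscillators with Cauchy frequencies [3].

Hannay, Forger and Booth found that circadian recordings are better described by the $m^2$ ansatz $R_m=R_1^{m^2}$, which they also proposed as a lower bound [4]. The same closure had been applied to the all-to-all noisy Kuramoto model [5]. For identical oscillators in that model, the stationary inequality $R_2\ge R_1^4$ is a theorem [6]. Later work compared the ansatz with cumulant closures and noted its weakness under heavy-tailed heterogeneity or common noise [7].

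For networks, the argument in [4] linearizes about synchrony and concludes that the ansatz holds on every connected graph at sufficiently strong coupling. Networks can also have stable twisted states [8], and noise causes transitions between them [9]. Synchrony minimizes the coupling energy, however, so one expects it to be selected in the long run.

In this work we show that a suitable network selects a twisted state instead, and that the resulting phase distribution can be prescribed. The mechanism is related to Landauer's observation that uneven heating can favor a state of higher energy [10]. Here every oscillator receives the same noise, all edges are alike, and only the graph is designed. We are not aware of an earlier example in which this model fails to synchronize in the strong coupling limit.

## Results

We consider the network model of [4],

$$d\phi_i=\Big[\omega_i+\frac K{d_i}\sum_j A_{ij}H(\phi_j-\phi_i)\Big]dt+\sqrt{2D}\,dB_i. \tag{1}$$

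Here $A$ is the adjacency matrix of a connected simple graph, $d_i$ is the degree, and the $B_i$ are independent Brownian motions. For $D>0$ there is a unique stationary law $\pi_K$, which is approached from every initial condition.

**Theorem.** *Let $\mu$ be a probability measure on the circle with moments $\mu_m=\int e^{im\phi}d\mu$. Let $m_0\ge1$ and $\varepsilon>0$. There are a finite connected simple graph and constants $c,\delta_0>0$ with the following property.*

*Fix any $D>0$, any frequencies $\omega_i$, and any smooth $2\pi$-periodic $H$ with $\sup|H-\sin|\le\delta_0$. For all sufficiently large $K$, with $\pi_K$-probability at least $1-e^{-cK/D}$, there are an angle $\theta$ and a sign such that*

$$|Z_m-e^{im\theta}\mu_{\pm m}|\le\varepsilon\qquad(1\le m\le m_0). \tag{2}$$

The graph does not depend on $K$. The angle and sign are unavoidable, since rotations and reflections preserve $\pi_K$ when $\omega=0$ and $H=\sin$.

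**Corollary.** *The pairs $(R_1,R_2)$ that connected networks approximate arbitrarily well in this sense are exactly the points of $[0,1]^2$ with*

$$R_2\ge2R_1^2-1. \tag{3}$$

*Proof.* Every configuration satisfies (3), by Jensen's inequality applied to $\cos^2(\phi_j-\arg Z_1)$. Conversely, symmetric measures realize the convex hull of the curve $(\cos\alpha,\cos2\alpha)$, which contains this region. ∎

In particular, identical attractively coupled oscillators can settle into two opposite clusters, with $R_1\approx0$ and $R_2\approx1$. The bound $R_2\ge R_1^4$ can fail by any amount below $1/4$, near $(R_1,R_2)=(2^{-1/2},0)$. Every continuous closure $R_2=F(R_1)$ has worst-case error at least $1/2$, which is also the error of the constant guess $1/2$.

The proof has three steps. We reduce the problem to a deterministic criterion, satisfy that criterion with a weighted layered network, and convert this network into a simple graph. Three general lemmas are proved in Methods.

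### Selection by Noise

In the time variable $Kt$, the noise in (1) is weak. Following Freidlin and Wentzell [11], we replace it by a control. On a torus, consider

$$\dot z=f(z)+\sigma\xi(t),\qquad \text{cost}=\int|\xi|^2dt,$$

where $f$ is smooth and $\sigma$ is a diagonal matrix of positive *amplitudes* $\sigma_i$. We say that this system *captures* a compact set $\mathcal A$ if there are $T,b>0$ such that:

- **(C1)** Every trajectory starting in $\mathcal A$ with cost at most $b$ lies in $\operatorname{int}\mathcal A$ at time $T$.
- **(C2)** From every point, some trajectory of cost less than $b$ lies in $\operatorname{int}\mathcal A$ at a multiple of $T$.

**Lemma 1.** *Suppose that $\mathcal A$ is captured. After enlarging $T$, there are $a<b$, $\delta>0$ and finitely many controls of cost at most $a$ with the following property. Let*

$$z(t)=z(0)+\int_0^t(f(z)+\sigma\xi)\,dt'+\chi(t),\qquad\sup|\chi|\le\delta.$$

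*Then (C1) still holds. Moreover, for each $z(0)$, one of the listed controls gives $z(T)\in\operatorname{int}\mathcal A$ for every such $\chi$.*

*In particular, capture persists under small uniform changes of $f$ and $\sigma$. If $\sigma=I$ and a smooth $\tilde f$ is uniformly close enough to $f$, the stationary law of $dz=(\omega+K\tilde f)dt+\sqrt{2D}\,dB$ satisfies*

$$\pi_K(\mathcal A^c)\le e^{-(b-a)K/(8D)}$$

*for all large $K$.*

The next two lemmas are used to check (C2) and (C1), respectively.

**Lemma 2.** *Let $f=-\Gamma^{-1}\nabla U$, with $\Gamma$ positive diagonal and $U$ a trigonometric polynomial. From every point, some local minimum of $U$ can be reached at arbitrarily small cost.*

**Lemma 3.** *Let $V_1,\dots,V_k$ be Lipschitz functions defined near a compact set $\mathcal N=\{V_l\le2\text{ for all }l\}$. Suppose that, while a trajectory is in $\mathcal N$,*

$$\dot V_l\le-m_l+C_l|\xi|\quad\text{whenever }V_l\ge\tfrac12, \tag{4}$$

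*where $m_l>0$. If all $V_l(0)\le1$ and the cost is at most $\min_l m_l/(2C_l^2)$, then*

$$V_l(t)\le\max\{\tfrac12,\,1-m_lt/2\}+\tfrac14.$$

### Layered Networks

A *layered network* has ordered layers, frictions $\Gamma_i>0$ and symmetric weights $J_{ij}\ge0$. Its dynamics are

$$\dot\phi_i=\Gamma_i^{-1}\sum_jJ_{ij}\sin(\phi_j-\phi_i)+\sigma_i\xi_i,$$

where $j$ ranges over the layer of $i$ and all earlier layers. With the earlier layers held fixed, each layer is a gradient system.

We call $\sum_jJ_{ij}e^{i\phi_j}$ the *field* on oscillator $i$. At a local minimum of a layer's energy, each of its oscillators with nonzero field points along that field.

**Proposition 1.** *Given angles $\alpha_1,\dots,\alpha_k$ and a sufficiently small $\rho>0$, there is a layered network with distinguished oscillators $o_1,\dots,o_k$ that captures a set on which*

$$|o_l-\theta\mp\alpha_l|\le20\rho$$

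*for a common angle $\theta$ and a common sign. The $o_l$ have equal amplitudes and contribute at least a fraction $1-\rho$ of $\sum_i\sigma_i^{-2}$.*

The network contains a loop that can be untwisted or twisted. A sensor reads the state of the loop. If the loop is untwisted, a slowly varying parameter can carry the sensor onto an unstable branch of equilibria, along which the loop acquires a twist. If the loop is already twisted, the same variation has almost no effect on it. The sequence of reading, acting and erasing is familiar from Maxwell's demon [12].

There are four layers, described here without their controls.

**1. Terminals.** Two oscillators $c_\pm$ have no drift.

**2. Chain.** Oscillators $p_{-n},\dots,p_n$ obey

$$\begin{aligned}\dot p_j&=\lambda[\sin(p_{j+1}-p_j)+\sin(p_{j-1}-p_j)],\qquad |j|<n,\\ \dot p_{\pm n}&=v[\sin(p_{\pm(n-1)}-p_{\pm n})+\tfrac18\sin(c_\pm-p_{\pm n})].\end{aligned}$$

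When all link angles $\Delta_j=p_j-p_{j-1}$ lie in $(-\pi/2,\pi/2)$, let $\tau$ be their mean and write

$$p_j=\theta+j\tau+e_j,\qquad e_{\pm n}=0.$$

From now on, phases in later layers are measured from $\theta$.

**3. Latch.** The path $p_0,x_1,\dots,x_5,u$ has unit weights. The sensor $y$ is joined to $x_3$ with weight $\beta$ and to $u$ with weight $\kappa$. In addition, $u$ and $y$ are joined to each $p_j$ with weights $h_j^u$ and $h_j^y$. These seven oscillators have friction and amplitude one.

**4. Outputs.** Put $x_6=u$. Each $o_l$ has friction one and is joined to two cyclically consecutive members of $x_1,\dots,x_6$. We choose the two nonnegative weights so that its field is $e^{i\alpha_l}$ when $x_j=j\pi/3$. They sum to at most $2$.

The constants will be chosen in the order

$$\rho,\quad(\eta,\beta),\quad\kappa,\quad\Lambda,\quad B,\quad v,\quad b,\quad n,\quad\lambda,$$

followed by the amplitudes of the chain, the outputs and the terminals.

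With $x_0=x_6=0$, the latch path has energy $P(x)=-\sum_{j=1}^6\cos(x_j-x_{j-1})$. Its critical points with nonnegative Hessian are exactly

$$x=0\qquad\text{and}\qquad x^\pm=(\pm j\pi/3)_{j=1}^5.$$

To see this, note that the six link angles have equal sines, so their cosines have equal absolute values. The cosines cannot vanish, because the angles sum to a multiple of $2\pi$. If one cosine is negative, varying that link by $2$ and two others by $-1$ gives a negative second variation. The remaining cases are the three listed points, and their Hessians are positive definite.

Fix $\rho\le1/100$ so that $P$ is uniformly convex within $3\rho$ of $x^\pm$. Then take $\eta,\beta\le\rho$ small enough that the following hold.

- **(a)** For $p_0=0$, $|u|\le2\eta$ and any $y$, the drift strictly decreases $|x-x^\pm|$ when this distance lies in $[\rho/2,2\rho]$.
- **(b)** For these values of $p_0,u,y$, every local minimum in $x$ is within $\rho$ of $0$, $x^+$ or $x^-$.
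- **(c)** For $p_0=0$, $u\in[0,2\pi]$ and any $y$, the torques on $x$ vanish at a smooth function $\hat x(u,y)$ within $1/50$ of $(ju/6)_j$. Moreover $\hat x(0,0)=0$ and $\hat x(2\pi,\pi)=x^+$.

These follow from convexity, compactness and the implicit function theorem, respectively. Put $\kappa=10/\eta$.

### Programming the Fields

Let $s=70\tau$. Interpolate the following table linearly, keeping the last column for $7\le s\le70$.

| $s$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| $\hat y$ | $0$ | $0$ | $\pi/2$ | $\pi/2$ | $\pi$ | $\pi$ | $\pi$ | $\pi$ |
| $g_y$ | $\Lambda$ | $\Lambda$ | $\Lambda$ | $-\Lambda$ | $-\Lambda$ | $-\Lambda$ | $-\Lambda$ | $-\Lambda$ |
| $\hat u$ | $0$ | $0$ | $0$ | $0$ | $0$ | $0$ | $2\pi$ | $2\pi$ |
| $g_u$ | $\Lambda$ | $\Lambda$ | $\Lambda$ | $\Lambda$ | $\Lambda$ | $0$ | $0$ | $\Lambda$ |

Add $B(1-s)^2$ to both $g_y$ and $g_u$ on $0\le s\le1$. With $\hat x=\hat x(\hat u,\hat y)$, define

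$$F_y=g_ye^{i\hat y}-\kappa e^{i\hat u}-\beta e^{i\hat x_3},\qquad F_u=g_u-\kappa e^{i\hat y}-e^{i\hat x_5}. \tag{5}$$

Extend these functions linearly to zero on $1\le\tau\le\pi$, and then by $F(-\tau)=\overline{F(\tau)}$.

For $B=0$ they are continuous, periodic and piecewise smooth, so their Fourier coefficients are $O(j^{-2})$. The symmetry makes the coefficients real. Also,

$$\int_{-1}^1(1-|s|)^2\cos(qs)\,ds=\frac{4(q-\sin q)}{q^3}\ge\frac{c_0}{1+q^2}$$

for some $c_0>0$. For large $B$, all Fourier coefficients of $F_y$ and $F_u$ are therefore positive. We use them as the weights $h_j^y$ and $h_j^u$.

Whenever $|e|\le2/n$, the chain then supplies the fields

$$\sum_{|j|\le n}h_je^{i(j\tau+e_j)}=F(\tau)+O(1/n). \tag{6}$$

With the exact fields (5) and $p_0=0$, the *guide* $(\hat x,\hat u,\hat y)$ is an equilibrium of the latch for every $\tau\in[0,1/10]$. Indeed, the total field on $y$ is $g_ye^{i\hat y}$, and the torque on $u$ is $-g_u\sin\hat u=0$. The guide runs from synchrony to $(x,u,y)=(x^+,0,\pi)$.

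### Persistence of the Twist

We next verify (C1). Define the reference fields

$$Q_y=g_ye^{i\hat y}-2\beta,\qquad Q_u=g_u+2\kappa.$$

For large $\Lambda$ we have $|Q_y|\ge2\beta$ and $Q_u\ge2\kappa$. Define tolerances

$$(\delta_y,\delta_u)=\begin{cases}(1/2,\ \beta/(100\kappa)),&s\le3,\\(\eta/10,\ \eta),&s\ge4,\end{cases}$$

with linear interpolation in between. For negative $\tau$, extend the tolerances evenly and the reference fields by conjugation. Reflection symmetry lets us restrict the estimates to $\tau\ge0$.

We apply Lemma 3 to

$$2|\tau|,\quad n|e|,\quad\frac{|x-x^\pm|}{\rho},\quad\frac{|u|}{\delta_u},\quad\frac{|y-\arg Q_y|}{\delta_y},\quad\frac{|o_l\mp\alpha_l|}{20\rho}. \tag{7}$$

The sign is that of the nearer point $x^\pm$. Let $\mathcal A$ and $\mathcal N$ be the sets where all these functions are at most $1$ and at most $2$.

Suppose that an oscillator's field differs from $Q$ by at most $\delta|Q|/4$, where $\delta\le1/2$. If its distance from $\arg Q$ lies in $[\delta/2,2\delta]$, that distance decreases at rate at least $\delta|Q|/5$. We check this field condition on $\mathcal N$, at first using the exact fields (5).

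*The sensor.* Its field differs from $Q_y$ by

$$\kappa(e^{iu}-e^{i\hat u})+\beta(e^{ix_3}-e^{i\hat x_3}+2).$$

For $2\le s\le3$ we have $\hat u=0$, $|u|\le\beta/(50\kappa)$, $|x_3-\pi|\le1/50$ and $|\hat x_3|\le1/50$. The error is thus at most $3\beta/50<\delta_y|Q_y|/4$. For other $s$, the error is at most $2\kappa+4\beta$ while $|Q_y|\ge\Lambda-2\beta$. There we take $\Lambda$ large enough to meet the condition even with tolerance $\eta/10$.

*The oscillator $u$.* Its field differs from $Q_u$ by

$$\kappa(e^{iy}-e^{i\hat y}-2)+e^{ix_5}-e^{i\hat x_5}.$$

For $4\le s\le7$ we have $\hat y=\pi$ and $|y|\le\eta/5$. The error is at most $\kappa\eta/5+2=4$, whereas $\delta_uQ_u/4\ge5$. For $s\le4$ or $s\ge7$, the error is at most $4\kappa+2$ for any $y$, while $Q_u\ge\Lambda$. Again a large $\Lambda$ suffices.

*The outputs.* Their fields differ from $e^{\pm i\alpha_l}$ by at most $4\rho$, which is below the required $5\rho$.

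Together with (a), these bounds give a uniform rate of decrease for the latch and output functions in (7). We now restore the neglected terms.

All amplitudes outside the terminals will be at most one, so $|\dot\theta|,|\dot\tau|\le2v+|\xi|$ however the terminals move. By (6), the neglected contributions to the derivatives are $O(v+1/n+|\xi|)$, with constants independent of $n$ and $\lambda$. Fix $v$ small. Then (4) holds for these functions uniformly for large $n$, and we fix a cost threshold $b>0$ as in Lemma 3. In particular, **$b$ does not depend on $n$**.

It remains to treat the chain. Its link angles are within $4/n$ of $\tau$. For $\tau\ge1/4$ and large $n$, the drift of $\tau$ is at most

$$\frac v{2n}\Big(-\sin\Delta_n-\sin\Delta_{1-n}+\frac14\Big)<0.$$

Summation by parts gives

$$\sum_{|j|<n}e_j(\sin\Delta_{j+1}-\sin\Delta_j)=-\sum_j(e_j-e_{j-1})(\sin\Delta_j-\sin\tau)\le-c_n|e|^2$$

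with $c_n>0$. The motion of the two ends contributes a drift bounded independently of $\lambda$. Hence, for large $\lambda$, the drift strictly decreases $n|e|$ on $[1/2,2]$.

For these two functions, the constants $C_l$ are proportional to the chain's amplitude. We take that amplitude small enough for the same $b$ to work. Lemma 3 now gives (C1) for arbitrary terminal motion.

Finally, we give the outputs a common amplitude so small that they dominate $\sum_i\sigma_i^{-2}$ as required. The terminal amplitude will be at least one.

### Emergence of the Twist

We verify (C2), at first counting terminal motion as free.

**Synchronize the chain.** Move each terminal onto its end of the chain and keep it there, so that it exerts no torque. The only local minima of a free path are synchronous. By Lemma 2, we reach one at arbitrarily small cost.

**Relax the latch.** Use Lemma 2 to bring the latch to a local minimum. Since $\tau=0$, the fields on $u$ and $y$ are dominated by $Q_u,Q_y>0$ whatever the other phases are. Thus $|u|<\delta_u$ and $|y|<\eta/10$.

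By (b), $x$ is within $\rho$ of $x^\pm$ or of $0$. In the first case we go directly to the last step. In the second, all latch phases are small and all inputs have phase zero. A latch phase of largest absolute value can have zero torque only if all its neighbors equal it. By connectedness, the latch is synchronous.

**Follow the guide.** Choose a smooth $\tau(t)$ that rises from $0$ to $1/10$ in time $O(n)$, is constant before and afterwards, and satisfies $0\le\dot\tau\le v/(100n)$. Use the terminals to impose $p_{\pm n}=\theta\pm n\tau(t)$ with $\theta$ fixed. At the right end this requires

$$\tfrac18\sin(c_+-p_n)=n\dot\tau/v+\sin\Delta_n.$$

The right side has absolute value at most $0.11+4/n<1/8$, so the equation can be solved. The left end is treated in the same way. The chain needs no control, and the estimate above keeps $|e|\le1/n$.

Meanwhile, control the latch so that it follows the guide exactly. The guide's velocity is $O(1/n)$, and by (6) the drift along it is also $O(1/n)$. The cost is therefore

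$$O(n)\cdot O(n^{-2})=O(1/n).$$

We choose $n$ so that this is below $b/4$.

**Reset the sensor.** Hold $\tau=1/10$ and release the latch. At $s=7$ the estimates for $x$ and $u$ hold for every $y$. Lemma 3, applied to the first four functions in (7), keeps them below $2$ throughout this step.

Wait until $e$ is very small, and set it to zero at arbitrarily small cost. Then use Lemma 2 to bring the latch to a local minimum. There $y$ points along its field, so $|y-\arg Q_y|<\delta_y$.

**Relax the outputs.** Lemma 2 aligns each output with its field. We have reached an equilibrium in $\mathcal N$ at total cost below $b/2$. By (4), all functions in (7) are below $1/2$ there. We may wait at this point of $\operatorname{int}\mathcal A$ until a multiple of $T$.

Each of these controls also works near its starting point, so finitely many serve the whole torus. Their terminal velocities are square integrable. A sufficiently large terminal amplitude makes all their terminal costs less than $b/2$. This proves (C2) and Proposition 1. ∎

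### Undirected Unweighted Networks

We now turn the layered network into an instance of (1).

Let $\ell(i)$ be the layer of $i$. Multiply $\Gamma_i$ by $\gamma^{\ell(i)}$ and $J_{ij}$ by $\gamma^{\max\{\ell(i),\ell(j)\}}$, and let every link act on both its ends. The old drift terms are unchanged and the new ones are $O(\gamma)$. By Lemma 1, capture persists for small $\gamma$.

A further small perturbation makes all $J_{ij}$ with $i\ne j$ positive and rational. Scaling $J$ and $\Gamma$ together makes them integers.

Multiplying all amplitudes by a common factor only rescales costs. We take this factor small and then perturb the amplitudes by an arbitrarily small relative amount, so that each $r_i=1/(\Gamma_i\sigma_i^4)$ is a positive integer. With $\nu_i=\Gamma_i\sigma_i^2$, we have

$$\Gamma_i=r_i\nu_i^2,\qquad\sigma_i^{-2}=r_i\nu_i. \tag{8}$$

Let $T$ and $a<b$ be given by Lemma 1 for this system.

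For large $L$, replace oscillator $i$ by a *cluster* consisting of a row of $r_i$ cliques, each of size $\lfloor\nu_iL\rfloor$. Join consecutive cliques by perfect matchings. Join clusters $i$ and $j$ by $J_{ij}$ edges, using distinct endpoints for all edges between clusters. This gives a connected simple graph in which the vertices of cluster $i$ have degree $\nu_iL+O(1)$.

Let $E$ be the sum of $1-\cos(\phi_w-\phi_{w'})$ over edges inside clusters. For any two vertices of one cluster,

$$|e^{i\phi_w}-e^{i\phi_{w'}}|^2\le CE/L. \tag{9}$$

Here and below, constants do not depend on $L$. Within a clique, (9) follows by averaging over the edge-disjoint paths of length two. Between consecutive cliques, use the matching edge of least energy.

When $E\le2\sqrt L$, each cluster therefore lies in an arc of length $o(1)$. Let $\Phi_i$ be its degree-weighted mean phase in that arc.

**Proposition 2.** *For large $L$, the system*

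$$\dot\phi_w=d_w^{-1}\sum_{w'\sim w}\sin(\phi_{w'}-\phi_w)+\xi_w$$

*captures $\mathcal A_L=\{E\le\sqrt L,\ \Phi\in\mathcal A\}$.*

*Proof.* **Clusters remain rigid.** Write $\dot\phi_w=(-\partial_wE+q_w)/d_w+\xi_w$, where $q_w$ is the torque from other clusters. Then $\sum_wq_w^2=O(1)$. Put $X=\sum_w(\partial_wE)^2/d_w$.

While $E\le2\sqrt L$, every internal link angle satisfies $\Delta\sin\Delta\ge1-\cos\Delta$. By Cauchy–Schwarz and (9),

$$E\le\sum_i\sum_{w\in i}(\phi_w-\Phi_i)\,\partial_wE\le(CLE\,X)^{1/2}.$$

Thus $X\ge E/(CL)$, and

$$\dot E\le-\frac X2+\sum_w\frac{q_w^2}{d_w}+\sum_wd_w\xi_w^2\le-\frac{c_1}LE+\frac CL+CL|\xi|^2.$$

If $E(0)\le\sqrt L$ and the cost is at most $b/L$, it follows that

$$E(t)\le E(0)e^{-c_1t/L}+C. \tag{10}$$

In particular, $E$ stays below $2\sqrt L$.

**The means follow the weighted system.** Internal torques cancel in $\dot\Phi_i$. By (8), $S_i=\sum_{w\in i}d_w=(1+o(1))\Gamma_iL^2$. In the time $t'=t/L^2$,

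$$\frac{d\Phi_i}{dt'}=\Gamma_i^{-1}\sum_jJ_{ij}\sin(\Phi_j-\Phi_i)+\sigma_i\zeta_i+o(1),\qquad\sigma_i\zeta_i=\frac{L^2}{S_i}\sum_{w\in i}d_w\xi_w,$$

with a uniform error. Cluster $i$ has $(1+o(1))L\sigma_i^{-2}$ vertices, so Cauchy–Schwarz gives

$$\int|\zeta|^2dt'\le(1+o(1))\,L\int|\xi|^2dt. \tag{11}$$

Conversely, any $\zeta$ is realized by $\xi_w=\sigma_i\zeta_i/L^2$, with asymptotic equality in (11). Equations (10) and (11) and Lemma 1 give (C1), with time $L^2T$ and threshold $(a+b)/(2L)$.

**Rigid states can be reached.** By Lemma 2, we can reach a local minimum of the graph's coupling energy at arbitrarily small cost. We claim that $E=O(1)$ at every local minimum.

Each vertex has at most three neighbors outside its clique $\mathcal C$. As in [13], test the Hessian on the vectors $(\cos\phi_w)$ and $(\sin\phi_w)$, restricted to $\mathcal C$. Adding the two inequalities gives

$$\Big|\sum_{w\in\mathcal C}e^{i\phi_w}\Big|^2\ge\sum_{w,w'\in\mathcal C}\cos^2(\phi_w-\phi_{w'})-O(L)\ge\frac{|\mathcal C|^2}2-O(L).$$

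Each vertex points along its field, which differs from the sum on the left by $O(1)$. All phases in $\mathcal C$ therefore agree to $O(1/L)$.

Next rotate an initial segment of the row of cliques in one cluster. The first and second variations give $\sum\sin\Delta=O(1)$ and $\sum\cos\Delta\ge-O(1)$, summed over the matching that leaves the segment. These angles agree to $O(1/L)$, so each is $O(1/L)$. This proves the claim.

Wait at the local minimum until a multiple of $L^2T$, and then realize the appropriate control from Lemma 1. The trajectory enters $\operatorname{int}\mathcal A_L$ at cost at most $(a+o(1))/L$. This proves (C2). ∎

*Proof of the Theorem.* Choose $\alpha_1,\dots,\alpha_k$ whose first $m_0$ empirical moments are within $\varepsilon/2$ of those of $\mu$. Apply Propositions 1 and 2.

Cluster sizes are asymptotically proportional to $\sigma_i^{-2}$. The output clusters therefore have sizes as nearly equal as we wish, and they contain all but a fraction $2\rho$ of the vertices. On $\mathcal A_L$, their phases are within $20\rho+o(1)$ of $\theta\pm\alpha_l$. For small $\rho$ and large $L$, (2) thus holds throughout $\mathcal A_L$.

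Fix this graph. The last assertion of Lemma 1 completes the proof. ∎

## Discussion

We have shown that connectedness and strong coupling impose no relation on the stationary Daido order parameters beyond those valid for every distribution. Light-tailed frequencies do not help, since the result includes identical oscillators.

The cause is the combination of degree normalization and uniform noise. Multiplying (1) by $d_i$ shows that oscillator $i$ has friction $d_i$ and temperature $Dd_i$. An irregular network is thus driven out of thermal equilibrium. In our construction the hot terminals supply the work needed to twist a cold loop, and the latch prevents them from undoing it.

This also indicates hypotheses under which the conclusion of [4] does hold for $H=\sin$. On a $d$-regular graph with equal frequencies,

$$\pi_K\propto\exp\Big[\frac K{dD}\sum_{\text{edges}}\cos(\phi_i-\phi_j)\Big],$$

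so every $R_m$ tends to one. The same limit holds for any frequencies if synchrony is the only local minimum of the coupling energy $U$. In that case Lemmas 2 and 3, applied with $V=(U-\min U)/\eta$, show that arbitrarily small neighborhoods of synchrony are captured. A counterexample with identical oscillators therefore needs both unequal degrees and a nonsynchronous local minimum.

Our result concerns the stationary state, so the limit $t\to\infty$ precedes $K\to\infty$. The linearization in [4] still describes the long-lived state near synchrony. Our graphs are also very large and highly irregular, and we make no claim about typical biological networks. It would be useful to know the smallest graph, and the smallest ratio of degrees, for which noise selects a state other than synchrony.

## Methods

*Proof of Lemma 1.* By Gronwall's inequality, the solution on a bounded time interval is Lipschitz in its initial point and in the driving path $\sigma\int\xi+\chi$.

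Condition (C1) iterates to all multiples of $T$. A control from (C2) works on a closed neighborhood of its starting point. Extended by zero, it works at all later multiples of $T$. Choose a finite cover by such neighborhoods, a common time, and the largest cost $a<b$.

The endpoints of these trajectories form a compact subset of $\operatorname{int}\mathcal A$. So do the endpoints in (C1), because the primitives of controls of cost at most $b$ form a compact set in the uniform norm. This gives $\delta$. Small changes of $f$ and $\sigma$ can be absorbed into $\chi$.

For the last assertion, rescale time by $K$. The noise becomes $w=\sqrt{2D/K}\,B$. The terms $\omega/K$ and $\tilde f-f$ contribute an error below $\delta/2$ when $K$ is large and $\tilde f$ is close to $f$.

Schilder's theorem [11, Ch. 3] gives two estimates in the uniform norm on $[0,T]$:

- For each of the finitely many controls, $w$ is within $\delta/2$ of its primitive with probability at least $e^{-(a+o(1))K/(4D)}$.
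- With probability at most $e^{-(b-o(1))K/(4D)}$, $w$ is at distance at least $\delta/2$ from all primitives of cost at most $b$.

In the stationary state, the events $\{z(0)\notin\mathcal A,\ z(T)\in\mathcal A\}$ and $\{z(0)\in\mathcal A,\ z(T)\notin\mathcal A\}$ have equal probability. Hence

$$\pi_K(\mathcal A^c)\,e^{-(a+o(1))K/(4D)}\le e^{-(b-o(1))K/(4D)}.\qquad∎$$

*Proof of Lemma 2.* Moving a distance $\delta$ at unit speed costs $O(\delta)$. An uncontrolled trajectory accumulates at a critical point whose energy is no larger than the initial energy. We can therefore reach that point at arbitrarily small cost. If it is not a local minimum, move to a nearby point of strictly lower energy and repeat. A real analytic function on a torus has finitely many critical values, so the process terminates. ∎

*Proof of Lemma 3.* When $V_l\ge1/2$, inequality (4) implies

$$\dot V_l\le-\frac{m_l}2+\frac{C_l^2|\xi|^2}{2m_l}.$$

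The last term has integral at most $1/4$. Integrate from the last time at which $V_l\le1/2$, or from time zero if there is none. This gives the stated bound until the first exit from $\mathcal N$. The bound is below $2$, so no exit occurs. ∎
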